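# Learning Prediction Suffix Trees with Untuned Winnow

Claude

*Autonomous unpublished manuscript*

## Abstract

The Winnow algorithm of Karampatziakis and Kozen for prediction suffix trees (PSTs) is analyzed with a learning rate proportional to the unknown margin $\delta$, but it is run with a constant one. On general features, Winnow can then err forever on separable data. We show that on suffix trees it cannot. At every learning rate the algorithm competes with all PSTs at all margins simultaneously, and on every stationary ergodic binary source its error rate converges to the nearest neighbor risk of Cover and Hart. We also determine the price of not tuning. With the original feature decay, the additive term in the mistake bound is $\exp(\delta^{-3/4+o(1)})$, and this is tight when an adversary supplies the contexts.

## 1. Introduction

A prediction suffix tree forecasts the next symbol of a sequence from a variable number of preceding symbols (Ron et al., 1996; Willems et al., 1995). Dekel et al. (2004) showed how to grow such a tree online with additive updates. Karampatziakis and Kozen (2009) did the same with Balanced Winnow, and reported fewer mistakes and smaller trees. Their mistake bound sets the learning rate to $\alpha=\delta/2$, where $\delta$ is the margin of the competing tree. Their experiments all use $\alpha=0.1$. At that rate the analysis needs $\delta>0.049$, whereas the margin of a tree falls exponentially with the depth of the distinctions it must make.

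In this work we ask whether the algorithm still learns when $\alpha$ is held fixed, and what its error rate converges to. We prove three results for every $\alpha>0$, stated here for the feature decay used in those experiments.

- Against any PST with $\delta$-hinge loss $L$, the algorithm makes at most $2L/\delta+\exp(O(\delta^{-3/4}\log(1/\delta)))$ mistakes.
- On a stationary ergodic source its error rate tends to $\mathbb E[2p(1-p)]$, where $p$ is the probability of the symbol $+1$ given the infinite past.
- If contexts may be chosen freely, the exponent in the mistake bound is optimal up to logarithmic factors.

All three concern the growth of Winnow's parameters. After $M$ mistakes the usual potential argument bounds them only by a linear function of $M$. On a tree, the true worst case over contexts and labels is $M/(\log M)^{4/3+o(1)}$.

Section 2 recalls the algorithm. Section 3 proves the upper bounds and the limit theorem, and section 4 proves the lower bound. Section 5 discusses related work and section 6 concludes.

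## 2. Background

A *node* is a nonempty string over $\{-1,+1\}$. We write $s\preceq v$ if $s$ is a nonempty suffix of $v$. These suffixes form the *path* of $v$, and $v$ lies *below* each of its proper suffixes.

In round $t$ the learner sees a finite string $\sigma_t$, the context, and predicts a label $y_t=\pm1$. In sequence prediction $\sigma_t=y_1\cdots y_{t-1}$. Unless stated otherwise we allow arbitrary contexts.

Fix $\beta\in(0,1)$ and put $\gamma=\log_2(1/\beta)$. The feature $x_{t,s}$ is $\beta^{|s|}$ if $s\preceq\sigma_t$, and zero otherwise. Karampatziakis and Kozen write $\beta=1-\epsilon$ and use $\gamma=1/3$. Algorithm 1 is their algorithm, expressed through integer *counts* $N_s$. Its parameters are $\theta_s=\alpha\beta^{|s|}N_s$, and its depth is governed by
$$b(P)=\left\lceil\log_\beta\big((P^{3/2}+1)^{2/3}-P\big)-1\right\rceil .$$

**Algorithm 1** Balanced Winnow for PSTs

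Start with $P=0$, all counts zero, and only the empty string in the tree. In round $t$:

1. Let $d_t$ be the larger of $b(P)$ and the length of the longest suffix of $\sigma_t$ in the tree.
2. Compute $\hat y_t=\sum_{s\preceq\sigma_t}\beta^{|s|}\sinh\theta_s$. Output $+1$ if $\hat y_t\ge0$, and $-1$ otherwise.
3. On a mistake, add $\beta^{d_t+1}$ to $P$. For each $s\preceq\sigma_t$ with $|s|\le d_t$, put $s$ in the tree and add $y_t$ to $N_s$.

The original counts $\hat y_t=0$ as a mistake for either label. Theorems 2, 3 and 5 hold under both conventions. Theorem 4 concerns the frequency of wrong outputs and uses the convention above.

We use one fact from (Karampatziakis & Kozen, 2009), their Lemma 3: after $M$ mistakes,
$$P\le M^{2/3}.\tag{1}$$
Its proof uses only $d_t\ge b(P)$, so it holds for arbitrary contexts.

### 2.1. The Role of the Learning Rate

A competing PST is a vector $\mathbf u$ with $\|\mathbf u\|_1\le1$. Its $\delta$-hinge loss is $L=\sum_t\max\{0,\delta-y_t\langle\mathbf u,\mathbf x_t\rangle\}$.

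**Theorem 1** (Karampatziakis & Kozen, 2009). *With $\alpha=\delta/2$, the number of mistakes on a sequence of length $T$ is at most $\max\{2L/\delta+8\log T/\delta^2,\ 64/\delta^3\}$.*

For general features, some restriction on $\alpha$ is necessary. Given any $\alpha>0$, put $q=e^{-\alpha/2}$. Take two features and all labels $-1$, and let the vectors $y_t\mathbf x_t$ be
$$\tfrac12(1,-q),\ (-q,1),\ (1,-q),\ (-q,1),\ \dots$$
The vector $(\frac12,\frac12)$ has margin $(1-q)/4$. After each update, the larger parameter is positive and exceeds the smaller by $\alpha(1+q)/2$. The next vector gives the larger one the coefficient $-q$. Since
$$\sinh(A+B)>e^B\sinh A\qquad(B>0),\tag{2}$$
every round is a mistake. A positive result must therefore use the tree.

## 3. Winnow at a Fixed Learning Rate

### 3.1. Moves and Levels

Put $\beta_s=\beta^{|s|-1}$ and $\lambda=\alpha\beta$. The *level* of $s$ is $\ell(s)=\beta_sN_s$, so that $\theta_s=\lambda\ell(s)$. The *score* of $v$ is
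$$V(v)=\sum_{s\preceq v}\beta_s\sinh(\lambda\ell(s)).$$
The *move* $(v,y)$ adds $y$ to every count on the path of $v$. It changes each level by at most 1.

A mistake performs the move $(v,y_t)$, where $v$ is the context cut to at most $d_t$ symbols. Longer suffixes are not in the tree, so $\hat y_t=\beta V(v)$ and $y_tV(v)\le0$.

Our first lemma says that a node with a sufficient lead decides the sign of the score. Let
$$\mu_D=\frac1\lambda\ln\frac1{(1-\beta)\beta^D}.$$

**Lemma 1.** *Let $A\ge0$ and $y=\pm1$. Suppose that $y\ell(s')\ge-A$ for all $s'\preceq v$, and that $y\ell(s)\ge A+\mu_D$ for some $s\preceq v$ with $|s|\le D$. Then $yV(v)>0$.*

*Proof.* By (2), the node $s$ contributes more than $\sinh(\lambda A)/(1-\beta)$ to $yV(v)$. The others together contribute at least $-\sinh(\lambda A)/(1-\beta)$. □

The second lemma supplies the property of trees that replaces a small learning rate.

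**Lemma 2.** *Let $S$ be a finite nonempty set of nodes with signs $\tau_s=\pm1$. There is a nonempty $B\subseteq S$ such that a move $(v,y)$ can increase $Q=\sum_{s\in B}\tau_sN_s$ only if the path of $v$ meets $S$ and all its nodes in $S$ have sign $y$.*

*Proof.* Let $s_0$ be a shortest node of $S$. Among the nodes of $S$ below $s_0$ with sign $-\tau_{s_0}$, take the topmost ones. Let $B$ consist of these and $s_0$.

A path that misses $s_0$ misses $B$. A path through $s_0$ contains at most one other node of $B$, and if it contains one, the two changes to $Q$ cancel. Otherwise all nodes of $S$ on the path have sign $\tau_{s_0}$, and $Q$ changes by $y\tau_{s_0}$. □

### 3.2. Growth Bound

**Theorem 2.** *Let $\alpha>0$ and $0<\eta\le1/2$. After $M$ mistakes, $\|\ell\|_\infty\le\eta M+G(\eta)$, where*
$$G(\eta)=(1+1/\alpha)\exp\!\big(c\,\eta^{-1/(1+\gamma)}\ln(1/\eta)\big)$$
*and $c$ depends only on $\beta$.*

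*Proof.* Measure time in moves, and let $z_t$ be $\|\ell\|_\infty$ at time $t$. Choose $t^*\le M$ to maximize $z_t-\eta t$, and put $Z=z_{t^*}$. Since $z_M-\eta M\le Z$, it suffices to bound $Z$, and we may assume $Z>0$. We have
$$z_t\le Z-\eta(t^*-t)\qquad(0\le t\le t^*).\tag{3}$$
Taking $t=0$ gives $\eta t^*\le Z$, and clearly $Z\le t^*$.

The *deficit* of $s$ is $Z-|\ell(s)|$ at time $t^*$. Call $s$ *heavy* if its deficit is at most $Z/2$. The absolute counts of the nodes of length $d$ sum to at most $t^*\le Z/\eta$. So at most $\min\{2^d,2\beta^{d-1}/\eta\}$ of them are heavy. Consequently heavy nodes have length at most $D=1+\log_{1/\beta}(2/\eta)$, and their number is $n=O(\eta^{-1/(1+\gamma)})$.

We claim that if $h\ge1+\mu_D$ and $H=8h/\eta\le Z/2$, then some deficit lies in $(h,H]$.

Suppose not. Let $S$ be the nonempty set of nodes with deficit at most $h$, signed as their counts are at time $t^*$. Put $w=\lfloor h/\eta\rfloor+1$, so that $w\le2h/\eta\le t^*$. Throughout $[t^*-w,t^*]$,
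$$\tau_s\ell(s)\ge Z-h-w\quad(s\in S),\qquad|\ell(s)|\le Z-H+w\quad(s\notin S).$$
The two bounds differ by $H-h-2w\ge\mu_D$. By Lemma 1, a path that meets $S$ only in nodes of sign $y$, and in at least one, has $yV>0$. No mistake with label $y$ occurs on such a path. Hence the quantity $Q$ of Lemma 2 does not increase in this interval.

But by (3), every $s\in S$ has $\tau_s\ell(s)\le Z-\eta w<Z-h$ at the start of the interval, and it has $\tau_s\ell(s)\ge Z-h$ at the end. So every term of $Q$ increases. This contradiction proves the claim.

If $Z\ge2(1+\mu_D)(8/\eta)^{n+1}$, the claim applies to $h=(1+\mu_D)(8/\eta)^i$ for $i=0,\dots,n$, and yields $n+1$ heavy nodes. So $Z$ is smaller than this. Finally, $\mu_D=O(\ln(1/\eta)/\alpha)$. □

For fixed $\alpha$, choosing $\eta$ so that $G(\eta)=\sqrt M$ gives
$$\|\boldsymbol\theta\|_\infty=O\big(M(\log\log M/\log M)^{1+\gamma}\big).\tag{4}$$

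### 3.3. Mistake Bound

Let $\mathbf e$ be the sum of $y_t\mathbf x_t$ over the mistakes. The part of $\mathbf x_t$ omitted from an update has norm $\|\cdot\|_\infty$ at most $\beta^{d_t+1}$. So (1) and Theorem 2 give
$$\|\mathbf e\|_\infty\le\eta M+G(\eta)+M^{2/3}.\tag{5}$$

**Theorem 3.** *For every $\alpha>0$, every $\delta\in(0,1]$ and every PST with $\delta$-hinge loss $L$, the number of mistakes of Algorithm 1 satisfies*
$$M\le\frac{2L}\delta+(1+1/\alpha)\exp\!\big(c'\delta^{-1/(1+\gamma)}\ln(2/\delta)\big),$$
*where $c'$ depends only on $\beta$.*

*Proof.* We have $\delta M-L\le\langle\mathbf u,\mathbf e\rangle\le\|\mathbf e\|_\infty$. Apply (5) with $\eta=\delta/4$. Either $M\le64/\delta^3$, or $M^{2/3}\le\delta M/4$ and therefore $M\le2L/\delta+2G(\delta/4)/\delta$. □

The bound does not involve $T$, and one run satisfies it for all $\delta$ at once.

### 3.4. The Limiting Error Rate

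By (5), the algorithm outputs $+1$ after each string about as often as $+1$ occurs there. This determines its error rate exactly.

**Theorem 4.** *Let $(y_t)_{t\in\mathbb Z}$ be stationary and ergodic, and let $p_t=\Pr(y_t=+1\mid y_{t-1},y_{t-2},\dots)$. Run Algorithm 1 on $y_1,y_2,\dots$ with any $\alpha>0$ and $\beta\in(0,1)$, and let $M_T$ count its mistakes in the first $T$ rounds. Then, almost surely,*
$$M_T/T\longrightarrow\mathbb E[2p_1(1-p_1)].$$

*Proof.* Let $A_t$ and $B_t$ be the indicators that the output and the label, respectively, are $+1$. Then $B_t-A_t$ equals $y_t$ on a mistake and zero otherwise. Since $\eta$ is arbitrary in (5), every fixed node $s$ satisfies
$$\sum_{t\le T:\ s\preceq\sigma_t}(B_t-A_t)=o(T).$$
Let $p^{(k)}_t$ be the probability that $y_t=+1$ given the preceding $k$ symbols. Combining the nodes of length $k$ shows that $\sum_{t\le T}(1-2p_t^{(k)})(B_t-A_t)=o(T)$. By the ergodic theorem, almost surely,
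$$\limsup_T\frac1T\Big|\sum_{t\le T}(1-2p_t)(B_t-A_t)\Big|\le2\,\mathbb E|p_1-p_1^{(k)}|.$$
The right side tends to zero with $k$, by martingale convergence. Hence $M_T=\sum_{t\le T}X_t+o(T)$, where
$$X_t=|B_t-A_t|+(1-2p_t)(B_t-A_t).$$
If $A_t=0$ then $X_t=2(1-p_t)B_t$, and if $A_t=1$ then $X_t=2p_t(1-B_t)$. The past determines $A_t$, so in both cases the conditional mean of $X_t$ is $2p_t(1-p_t)$. The strong law for bounded martingale differences and the ergodic theorem finish the proof. □

If $R^*$ is the Bayes error, the limit lies between $R^*$ and $2R^*(1-R^*)$. For independent symbols with $p=0.1$ it is $0.18$.

The perceptron obtained by replacing $\sinh$ with the identity has the same limit, because its parameters satisfy $\|\boldsymbol\theta\|_2^2=O(M)$. On a stationary ergodic binary source, any advantage in error rate of one of these updates over the other is therefore transient.

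## 4. Lower Bound

We now show that (4) and Theorem 3 are nearly tight for arbitrary contexts. Throughout this section $\alpha$ and $\beta$ are fixed, and constants may depend on them. A move $(v,+)$ is *legal* if $V(v)<0$, and $(v,-)$ is legal if $V(v)\ge0$.

The construction keeps two large levels of opposite sign on one path. Small oscillations of this pair let us build up the nodes below it. By Lemma 2 they cannot build up the pair itself. For that we use a chain of nodes whose levels lie at geometrically increasing distances from the maximum.

### 4.1. The Tree

Let $n+1$ be a large power of two, let $g=\ln^2n$, and let $m$ be the power of two in $[g^2,2g^2)$. The notation $\tilde O$ hides powers of $\log n$.

Fix a node $o$, independent of $n$, whose children have $\beta_s=\kappa\le1/1000$. Its path is the *trunk*. All moves are made at or below $o$, so the trunk nodes share a count, which we call $-R$. The first trunk node has level $-R$. The children of $o$ are called $a$ and $r_n$.

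- The *relays* $r_1,\dots,r_n$ are the nodes of a complete binary tree rooted at $r_n$, numbered in postorder. The subtree of $r_j$ consists of $r_{j'+1},\dots,r_j$, which defines $j'$. We also put $r_{n+1}=o$.
- One child of $a$ roots a complete binary tree whose leaves, in order, are the *cells* $q_1^+,q_1^-,\dots,q_{n+1}^+,q_{n+1}^-$. They have $\beta_s=\Theta(n^{-\gamma})$.
- The other child of $a$ roots a complete binary tree with $2m$ leaves. Two of these are spare. The rest are the *rungs* $\rho_i,\rho_i'$ for $1\le i<m$.

The nodes strictly between $a$ and these two sets of leaves are *connectors*. All the nodes above have length at most $D=\log_2n+O(1)$, so $\mu=\mu_D=o(g)$.

Let $W=R+N_a$. For a target level $z\in[g,2^ng]$ define
$$U=z-R,\qquad\Delta=z(1+1/\kappa)-W,\qquad\text{so that}\quad\ell(a)=z-\kappa(\Delta-U).$$
Every move adds its sign to $U$. A move at some $r_j$ also adds its sign to $\Delta$. Moves at or below $a$ leave $W$, $\Delta$ and the relays unchanged.

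### 4.2. Charging the Cells

For fixed $W$, the score $V(a)$ is strictly decreasing in $R$. Define the *height* $x=R_0-R$, with the integer $R_0$ chosen so that $F(x)=V(a)$ satisfies $F(0)<0\le F(1)$. Legal moves at $a$ bring the height to $\{0,1\}$ and switch between these two values.

Call $W$ *good* if $\kappa W+\lambda^{-1}\ln\kappa$ is at distance at least $\kappa/2$ from $(1+\kappa)\mathbb Z$. Of any two consecutive integers, at least one is good.

**Lemma 3.** *Suppose that either all counts are zero and $z=g$, or $W$ is good and $8g\le\Delta\le12g$. Then legal moves at and below $a$ reach a state of height 1 in which all connectors have count zero and $\pm\ell(q_j^\pm)\ge z$ for all $j$. In the second case this state satisfies*
$$7\kappa g\le U\le13\kappa g,\qquad\min\{-F(0),F(1)\}\ge e^{\lambda(z-g/2)}.\tag{6}$$

*Proof.* We first prove (6). For $0\le U\le g/2$, both $R$ and $\ell(a)$ are at least $g/2$, so
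$$2V(a)=(1+o(1))\kappa e^{\lambda\ell(a)}-(1+o(1))e^{\lambda R}.$$
The ratio of the two main terms is $e^{\lambda\xi}$, where
$$\xi=\kappa W-(1+\kappa)R+\lambda^{-1}\ln\kappa=(1+\kappa)U-\kappa\Delta+\lambda^{-1}\ln\kappa.$$
Thus the sign changes at $U=\kappa\Delta/(1+\kappa)+O(1)$. Goodness gives $|\xi|\ge\kappa/2$, so $|V(a)|=\Omega(e^{\lambda R})$. This proves (6).

*Discharging a node.* Let $s$ lie below $a$, with all counts strictly between them zero. If $N_s>0$, start at height 1 and perform $(s,-)$, then $(\mathrm{parent}(s),+)$. The two scores are at least $F(1)$ and at most $F(0)$, so both moves are legal. Their only effect is to reduce $N_s$ by one. Negative counts are treated symmetrically. Working downward, we clear all connectors.

*Charging a leaf.* From height 1, the moves $(\rho_1,+),\dots,(\rho_{i-1},+)$ would reach height $i$. Let $S_i\ge F(i)\ge0$ be the score of the parent of $\rho_i$ at that moment. It does not depend on the counts of the leaves.

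Let $f(N)$ be the contribution to the score of a rung with count $N$. Call $\rho_i$ *tuned* if its count satisfies
$$S_i+f(N)<0\le S_i+f(N+1).$$
Suppose $\rho_1,\dots,\rho_{i-1}$ are tuned, so that the climb is legal. Let $s$ be another leaf for which $(s,-)$ is legal after the climb. Consider the trip
$$(\rho_1,+),\dots,(\rho_{i-1},+),\ (s,-),\ (\rho_{i-1},-),\dots,(\rho_1,-),\ (\mathrm{parent}(s),+).$$
The state before $(\rho_j,-)$ differs from the state before $(\rho_j,+)$ by the moves $(\rho_j,+)$ and $(s,-)$. So no count on the path of $\rho_j$ has decreased, and its own count has increased by one. Its score is at least $S_j+f(N+1)\ge0$, and the move is legal. The last move has score at most $F(0)$. The whole trip is therefore legal, and its only effect is to reduce $N_s$ by one.

We tune the rungs in order. If the count of $\rho_i$ is too large, we use trips with $s=\rho_i$. If it is too small, it is negative and we discharge it. The rungs $\rho_i'$ give mirror image trips, with strict and weak inequalities interchanged. These start at height 0, go as low as $1-m$, and increase a count by one.

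In both cases of the lemma, $m\ge g^2$ gives $\ell(a)\ge z+\mu$ and $R\le z$ at height $m$. The connectors are nonnegative after the climb. By Lemma 1, the trip with $i=m$ and $s=q_j^-$ is legal as long as $\ell(q_j^-)>-z$. At height $1-m$ we have $R\ge z+\mu$ and $\ell(a)\le z$, which handles $q_j^+$ in the same way. □

We call this procedure a *recharge*. It takes $O(1)$ moves per unit of initial height or connector count, and $O(m)$ moves per unit change in the count of a leaf.

Each tuned rung has a fixed sign and absolute level $z+O(m)$. In the first case of the lemma this follows from $|S_i|=O(e^{\lambda m})$ and $z\le m$. In the second it follows from $e^{\lambda(z-g/2)}\le|S_i|=O(e^{\lambda(z+m)})$. In both we use that rungs have $\beta_s=\Theta(m^{-\gamma})$. Thus the first tuning costs $\tilde O(1)$ moves, and so does each later one if $z$ has grown by at most 1.

### 4.3. Raising the Level

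Let $g_j=\min\{2^jg,z\}$ for $0\le j\le n+1$. We will keep relay $r_j$ near level $z-g_j$.

A *stage of index $j$*, for $1\le j\le n+1$, changes $\Delta$ by a prescribed integer. It uses moves at $r_j$ and the *cell moves* $(q_j^-,+)$ and $(q_j^+,-)$.

- To increase $\Delta$, bring $U$ within 1 of $g_j/2$ by cell moves, and then repeat the pair $(r_j,+),(q_j^+,-)$.
- To decrease $\Delta$, bring $U$ within 1 of $3g_j/2$ by cell moves, and then repeat the pair $(r_j,-),(q_j^-,+)$.

Every stage ends by bringing $U$ within 1 of $g_j/2$ by cell moves.

**Lemma 4.** *Suppose a stage of index $j$ starts with $\kappa g_j\le U\le g_j+1$, and its initial and final values of $\Delta$ lie in $[3g_j,(1+1/\kappa)g_j]$. Then it has $O(g_j)$ moves, and it keeps $|R|,|\ell(a)|\le z-\kappa g_j$. It is legal provided that, throughout,*

1. *$\pm\ell(q_j^\pm)\ge z-\kappa g_j/2$;*
2. *every connector has absolute level at most $z-\kappa g_j$;*
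3. *$|\ell(r_i)-(z-g_i)|\le g_i/10$ for all $i\le n$.*

*Proof.* The number of moves is immediate. During the stage $\kappa g_j\le U\le3g_j/2+2$, and hence $\Delta-U\ge g_j$. This gives $-z/2-2\le R\le z-\kappa g_j$ and $-\kappa z\le\ell(a)\le z-\kappa g_j$. Since $\kappa g_j/2\ge\mu$, Lemma 1 makes all cell moves legal.

The relays on the path of $r_j$ have indices at least $j$, so their levels lie in $[-z/10,\ z-0.9g_j]$. Before $(r_j,+)$ we have $R\ge z-g_j/2-1$. Lemma 1, applied to the first trunk node, makes this move legal.

Before $(r_j,-)$ we have $R\le z-1.5g_j+1$. If $j=n+1$, the whole trunk is positive and the move is legal. If $j\le n$, all levels on the path are at least $-\max\{R,z/10\}$. Either $r_j$ or the first trunk node has level at least
$$\max\{z-1.1g_j,\ 1.5g_j-z-1\}.$$
This is at least $R+0.4g_j-1$. It is also at least $z/7$, as one sees by splitting at $g_j=0.77z$. Lemma 1 applies again. □

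Let $I_j$ be the sum of the signs of all moves made at $r_j$, and put
$$C_j=W+I_1+\dots+I_j\qquad(0\le j\le n).$$
Then $N_{r_j}=C_j-C_{j'}$. The move $(r_j,y)$ subtracts $y$ from $C_0,\dots,C_{j-1}$ and leaves the others unchanged. We define targets by
$$C_0^*=z(1+1/\kappa)-10g,\qquad C_j^*=C_{j'}^*+(z-g_j)/\beta_{r_j},$$
and maintain the invariant
$$|C_j-C_j^*|\le2g_j\qquad(0\le j\le n).\tag{7}$$
For $j=0$ it says that $8g\le\Delta\le12g$.

**Lemma 5.** *Suppose (7) holds, $W$ is good, and a recharge has just ended. Let $1\le k\le n+1$, and let $\phi_0,\dots,\phi_{k-1}$ be integers with $|\phi_j|\le2g_j$ and $|C_0+\phi_0-C_0^*|\le2g$. Then legal stages of indices $1,2,\dots,k,\dots,2,1$ add $\phi_j$ to $C_j$ for each $j<k$, and leave the other $C_j$ unchanged.*

*Proof.* Let $\Delta_0$ be the current value of $\Delta$. For $j\ge1$ choose $\Delta_j\in\Delta_0+\mathbb Z$ within 1 of $10g_j$. Let the stages take $\Delta$ successively to
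$$\Delta_1,\ \dots,\ \Delta_{k-1},\ \Delta_{k-1}-\phi_{k-1},\ \dots,\ \Delta_0-\phi_0.$$
Only stages of index greater than $j$ change $C_j$, and they preserve $C_j+\Delta$. For $j<k$ they take $\Delta$ from $\Delta_j$ to $\Delta_j-\phi_j$. So the effect is as claimed.

It remains to check the hypotheses of Lemma 4. Consecutive $g_j$ differ by at most a factor of two, so a stage of index $j$ has $3g_j\le\Delta\le13g_j$. Its initial value of $U$ is admissible, by (6) or by the way the previous stage ended.

A cell $q_j^\pm$ is used in at most two stages, so its absolute level drops by $O(g_jn^{-\gamma})$. This gives condition 1.

The cells below a connector have an interval of indices. So the stages that affect it form at most two consecutive blocks. Within a block its count changes exactly as $N_a$ does, hence by at most $13z$. Its absolute level stays at most $26\kappa z$, which gives condition 2.

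Likewise the stages that affect $r_i$ form at most two blocks, with indices at most $i$. Within a block its count changes exactly as $\Delta$ does, hence by at most $13g_i$. By (7), that count starts within $4g_i$ of $(z-g_i)/\beta_{r_i}$. The error in its level is therefore at most $30\kappa g_i$, which gives condition 3. □

**Lemma 6.** *Let $2g\le z^*\le2^{n-1}g$. Starting from zero counts, there are $\tilde O(n^{1+\gamma}z^*)$ legal moves that end with a recharge satisfying (6), at some $z\in[z^*,z^*+1]$.*

*Proof.* Begin with $z=g$, so that every $g_j$ equals $g$. Recharge, and use one stage of index $n+1$ to reduce $\Delta$ from $(1+1/\kappa)g$ to within 2 of $10g$, with $W$ good. Lemma 4 applies: the cells lose $o(g)$, each connector has count $0$ or $N_a$, and $r_1,\dots,r_n$ have count zero. Now $|C_j-C_j^*|\le2$ for all $j$. Call this step 0.

Unfolding the definition of $C_j^*$ gives one term for each maximal subtree in $\{r_1,\dots,r_j\}$. At most two of these subtrees are rooted at any one depth. Hence all $C_j^*$ are $K$-Lipschitz in $z$, for some $K=\Theta(n^\gamma)$.

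In step $i\ge1$, set $z=g+i/K$ and recharge. Stop if $z\ge z^*$. Otherwise let $\pi_j$ be the largest power of two not exceeding $g_j$. The indices $j\le n$ such that $j=0$ or $\pi_j$ divides $i$ form an initial segment. Use Lemma 5 to *reset* each of these $C_j$ to within 2 of its target, choosing $C_0=W$ good.

Each $\pi_j$ is a multiple of all its earlier values, so $C_j$ was last reset at most $\pi_j$ steps ago. Its error is therefore at most $g_j+2$. This maintains (7) and gives $|\phi_j|\le2g_j$.

We now count moves. Stages of index $j+1$ run only when $C_j$ is reset, and they cost $O(g_j)$. For $j=0$ this is $O(g)$ per step. For $j\ge1$, let $i'<i$ be consecutive resets. At step $i'$ we had $g_j<2\pi_j\le2(i-i')$, so at step $i$ we have $g_j\le3(i-i')$. Thus each $j\ge1$ costs $O(1)$ per step on average. There are $O(Kz^*)$ steps, so the stages use $O(n^{1+\gamma}z^*)$ moves in total.

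In each recharge, adjusting the height and tuning the rungs costs $\tilde O(1)$. Repairing the effect of one cell move on its cell and connectors costs $\tilde O(1)$. Finally, the net count accumulated by all the cells is $O(n\cdot n^\gamma z^*)$, at $O(m)$ moves per unit. □

**Theorem 5.** *Fix any $\alpha>0$ and $\beta\in(0,1)$.*

*(a) For all large $M$, some sequence of contexts and labels causes at most $M$ mistakes and ends with*
$$\|\boldsymbol\theta\|_\infty\ge\frac{M}{(\log M)^{1+\gamma}(\log\log M)^{O(1)}}.$$

*(b) For every constant $c$ and all small $\delta$, there are a sequence of contexts and labels and a PST with two nonzero weights such that*
$$M\ge\frac{cL}\delta+\exp\!\Big(\frac{\delta^{-1/(1+\gamma)}}{(\log(1/\delta))^{O(1)}}\Big).$$

*Proof.* We first dispose of the depth limit. The empty context with label $-1$ causes a mistake and changes no count. By concavity, $(P^{3/2}+1)^{2/3}-P$ is decreasing and at most $P^{-1/2}$. While $b(P)<d$, each such mistake adds at least $\beta^d$ to $P$. So after $O(\beta^{-3d})$ of these rounds, $b(P)\ge d$ forever. From then on, any legal move $(v,y)$ with $|v|\le d$ is performed by presenting context $v$ with label $y$.

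For (a), take $n=\Theta(\log M)$ with $2^{n-1}\ge M$, take $d=D$, and apply Lemma 6.

For (b), let $d$ be the largest integer with $\beta^d\ge2\delta$. Write the bound in Lemma 6 as $O(z^*n^{1+\gamma}\ln^An)$. Take the largest admissible $n$ with $n^{1+\gamma}\ln^{A+1}n\le1/\delta$. Then $d>D$ for small $\delta$. Apply Lemma 6 with $z^*=2^n$. The number of rounds so far is $M_0=o(z/\delta)$.

Choose siblings $s^+,s^-$ of length $d$ below a spare leaf, and repeat the pair $(s^-,-),(s^+,+)$. The first move is made at height 1, when the counts strictly between $a$ and $s^\pm$ are zero. The second is made at height 0, when those counts are $-1$. By (6), both moves are legal while $|\ell(s^\pm)|\le z/2$. Since $\beta_{s^\pm}=\Theta(\delta)$, this yields $\Omega(z/\delta)$ further mistakes.

Let $\mathbf u$ have weight $\pm\frac12$ on $s^\pm$. It has no loss in these last rounds, and loss $\delta$ in each earlier round. So $L/\delta=M_0$, and $M-cL/\delta=\Omega(z/\delta)\ge2^n$. □

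By contrast, the perceptron variant of section 3.4 always satisfies $M\le2L/\delta+O(\delta^{-3})$, by the proof of Theorem 3. At a fixed learning rate the two updates have the same limiting error rate, but their worst-case additive terms are exponentially far apart.

## 5. Related Work

The standard convergence theorems for Balanced Winnow require a learning rate that is small relative to the margin (Littlestone, 1989; Grove et al., 2001). One can avoid tuning and keep polynomial bounds by changing the algorithm, for example with $p$-norm updates (Grove et al., 2001) or adaptive rates (Auer et al., 2002). Our results concern the unchanged algorithm. We know of no earlier guarantee for it when the margin is small relative to $\alpha$.

The perceptron cycling theorem keeps additive weights bounded on a finite set of examples (Block & Levin, 1970). Czerwiński et al. (2026) give bounds for the closely related greedy vector balancing rule. Gelfand et al. (2010) use the cycling theorem to show that mistake-driven predictions match empirical moments, which is the idea behind the first step of Theorem 4. The limit in that theorem is the nearest neighbor risk of Cover and Hart (1967). Other predictors attain the Bayes error on all ergodic sources (Györfi et al., 1999).

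The closest dynamics appear in online tree balancing (Jiang et al., 2019; Bansal et al., 2020), where signs are chosen greedily for a sum of hyperbolic cosines over a tree. Jiang et al. also exploit the fact that a count is the sum of the counts below it. Their analysis assumes uniformly random arrivals and a parameter that vanishes with the horizon. Theorem 2 needs neither assumption, and Theorem 5 shows what giving them up costs.

Sublinear regret at constant step sizes is known for gradient descent in certain zero-sum games (Bailey & Piliouras, 2019; Lazarsfeld et al., 2025). Examining the coordinates near the maximum during a window goes back to the analysis of fictitious play by Robinson (1951), and Daskalakis and Pan (2014) showed that this process can be exponentially slow. The rungs of Lemma 3 adapt the staircase idea from deterministic lower bounds for the carpool problem (Ajtai et al., 1998).

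## 6. Conclusions

On suffix trees, Balanced Winnow learns at every fixed learning rate, and its limiting error rate depends on neither that rate nor the feature decay. Tuning matters in the worst case, where it makes the difference between a polynomial additive term and $\exp(\delta^{-1/(1+\gamma)+o(1)})$.

Our upper bounds apply to the prediction of a single sequence, but our lower bound uses freely chosen contexts and a competitor with positive loss. We have not determined whether a single sequence, or separable data, can be equally hard. Our results also do not cover the multiclass version of the algorithm.
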